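# An interior-point algorithm for linear optimization with complexity governed by the square root of the separator size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear optimization problems with $n$ variables whose columns can be split recursively, in a balanced way, by separators of at most $k$ rows. Given such a splitting and a well-centered starting point, a deterministic interior-point algorithm halves the barrier parameter in $n^{o(1)}\sqrt k$ times the standard cost bound for one nested dissection factorization. Full-Newton step methods use order $\sqrt n$ factorizations. For planar problems, fast matrix multiplication then gives $O(n^{1.44})$ real arithmetic operations per halving, where the best previous exponent known to us is $3/2$. The analysis rests on an inequality that links Schur complements to the finite barrier kernel $(t-1)^2/2$.

*Keywords:* Linear optimization; Interior-point methods; Finite barrier; Nested dissection; Planar separators

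## 1. Introduction

Renegar [16] showed that $O(\sqrt n)$ Newton steps halve the duality gap of a linear optimization (LO) problem with $n$ variables. Full-Newton step interior-point methods (IPMs) have the same bound [17]. Many other search directions have since been tried, including Darvay's square-root direction [4] and the finite barrier of Bai et al. [2]. Wang et al. [19] combined full steps with the finite kernel $\psi(t)=(t-1)^2/2$ and exponential convexity, and again obtained $O(\sqrt n)$. The examples of Deza et al. [5] show that this is nearly the best possible for methods that stay close to the central path.

Better bounds come from changing the path. Building on Vaidya's volumetric barrier [18], Lee and Sidford [12] replaced $n$ by the rank of the constraint matrix, up to logarithmic factors. This does not help for typical sparse problems, whose rank is proportional to $n$.

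Work on sparse problems has kept about $\sqrt n$ iterations and made them cheaper, using nested dissection [13] and data structures [7,8,10]. When subproblems of size $r$ have separators of size $O(r^\alpha)$, Dong et al. [7] need $\widetilde O(n+n^{1/2+2\alpha})$ operations per halving. For planar problems, including multicommodity flow with a fixed number of commodities, this is $\widetilde O(n^{3/2})$. Single-commodity planar flow is solvable in nearly linear time [6], but that method uses Laplacian structure. The recent algorithm of Jiang et al. [11] for general LO takes $n^{\omega+o(1)}$ time, where $\omega$ is the matrix multiplication exponent.

We show that sparsity also reduces the factor $\sqrt n$ itself, to the square root of the separator size (Theorem 4.6). Given the separators and a centered starting point, a halving takes
$$
n^{\alpha/2+\max\{1,\alpha\omega\}+o(1)}
$$
real arithmetic operations. With $\omega<2.372$ [1], this improves on [7] for $1/3<\alpha<0.573$. In the planar case it is $O(n^{1.44})$, and no starting point is needed if the variables have upper bounds and approximate feasibility is accepted (Corollary 4.8).

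The projection of the feasible set onto $k$ separator coordinates has a barrier with parameter $O(k)$ [15], but that barrier is too expensive to evaluate. We instead maintain a large ellipsoid in such a projection at every level of the dissection. Inscribing an ellipsoid in a projection by affine decision rules [3] is due to Zhen and den Hertog [20]. The resulting weights are related to those of [12], but they come from Schur complements, whose log-determinants are not exponentially convex. We use convexity in the reciprocal weights instead, and this produces exactly the finite kernel of [19] (Lemma 3.3).

Section 2 introduces decomposition trees. Section 3 develops the potential and the proximity function. Section 4 contains the algorithm and its analysis, and Section 5 concludes.

The all-one vector is $e$, and $\|\cdot\|$ is the Euclidean norm. Products, quotients and roots of vectors are componentwise. For symmetric matrices, $\langle X,Y\rangle=\operatorname{tr}XY$ and $\succeq$ is the semidefinite order. An empty matrix has determinant 1. We fix $\omega\in(2,3]$ such that $r\times r$ matrices can be multiplied in $O(r^\omega)$ operations. Arithmetic is exact, and a square root, exponential or logarithm counts as one operation.

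## 2. Preliminaries

We consider
$$
(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.
$$
A strictly feasible pair $(x,s)$ is *$\mu$-centered* if $\|e-\sqrt{xs/\mu}\|\le1/5$. In that case $x^Ts\le2n\mu$.

A *phase* turns a $\mu$-centered pair $(x^0,s^0)$ into a $\mu/2$-centered pair. Within a phase we scale the columns of $A$ by $x^0$ and replace $c$ by the equivalent cost $x^0s^0/\mu$. Then
$$
Ae=b,\qquad \|c-e\|\le1/2,
$$
and it suffices to find $x>0$ and $s$ with
$$
Ax=b,\qquad s\in2c+\operatorname{range}A^T,\qquad \|xs-e\|\le1/5. \tag{1}
$$

### 2.1. Decomposition trees

A *decomposition tree* has sets of columns as its nodes. The root $R$ contains all columns. Each inner node is partitioned into at most $B$ children, where $B\ge2$. The leaves are the single columns, and all have depth $h\ge1$. We write $\mathcal T_J$ for the set of inner nodes in the subtree rooted at $J$.

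A row *meets* $J$ if it has a nonzero entry in a column of $J$. For an inner node $J$, such a row is a *boundary row* if it also meets the complement of $J$, and an *interior row* otherwise. For a leaf, every row that meets it counts as a boundary row.

Let $k_j\ge1$ bound the number of boundary rows of a node of depth $j$, and put
$$
k=\sum_{j=1}^hk_j,\qquad F=\sum_{j=0}^{h-1}B^j(Bk_{j+1})^\omega. \tag{2}
$$
The quantity $F$ is the usual bound on the cost of one block elimination along the tree.

Let $L_J\subseteq\mathbb R^J$ be the null space of the interior rows of $J$. For an inner node, choose a maximal set of boundary rows that are linearly independent on $L_J$. They define a surjection $\pi_J:L_J\to\mathbb R^{m_J}$. Its kernel $Z_J$ consists of the vectors in $\ker A$ supported on $J$. In particular, $m_R=0$ and $Z_R=\ker A$. For a leaf, let $\pi_J$ be the identity on $\mathbb R$, so that $Z_J=\{0\}$.

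Each inner node has a matrix $E_J$ of full row rank with the following property. A vector $z$ satisfies $z\in L_J$ and $\pi_Jz=u$ if and only if
$$
z_I\in L_I\ \text{ for all children } I,\qquad E_J(\pi_Iz_I)_I=(0,u).
$$
Indeed, a row that meets $J$ and is interior to no child is a boundary row of every child it meets. Its value is therefore a linear function of the $\pi_Iz_I$. Gaussian elimination from the leaves upwards finds all the $E_J$ in $O(F)$ operations.

### 2.2. Schur complements

For weights $d>0$, define $S_J(d)\succ0$ by
$$
u^TS_J(d)u=\min\Big\{\sum_{i\in J}d_iz_i^2:\ z\in L_J,\ \pi_Jz=u\Big\}.
$$
The minimizer is $z=H_Ju$, and it is orthogonal to $Z_J$ in the inner product with weights $d$. We denote row $i$ of $H_J$ by $H_{J,i}$.

For positive definite matrices $Q=(Q_I)$ indexed by the children of $J$, define $\mathcal S_J(Q)$ by
$$
u^T\mathcal S_J(Q)u=\min\Big\{\sum_Iu_I^TQ_Iu_I:\ E_J(u_I)_I=(0,u)\Big\}.
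$$
For $Q_I=S_I(d)$, write the minimizer as $u_I=T_Iu$. Minimizing in two stages gives
$$
S_J(d)=\mathcal S_J\big((S_I(d))_I\big),\qquad (H_Ju)_I=H_IT_Iu. \tag{3}
$$
Since $(T_Iu)_I$ is feasible for every $Q$, we also have
$$
\sum_IT_I^TQ_IT_I\succeq\mathcal S_J(Q),\quad\text{with equality for } Q_I=S_I(d). \tag{4}
$$

**Lemma 2.1.** *Let $K\succeq0$, $\lambda\ge0$ and $f(S)=\langle S,K\rangle+\lambda\log\det S$. Then $f(S_J(d))$ is convex in $1/d$, and $f(\mathcal S_J(Q))$ is convex in $(Q_I^{-1})_I$.*

**Proof.** The norm of a linear functional on a subspace is the least norm of an extension. Hence
$$
y^TS_J(d)^{-1}y=\min\Big\{\sum_{i\in J}w_i^2/d_i:\ w^Tz=y^T\pi_Jz\ \text{ for all }z\in L_J\Big\}.
$$
So $S_J(d)^{-1}$ is matrix concave in $1/d$. The function $X\mapsto\langle X^{-1},K\rangle-\lambda\log\det X$ is convex and nonincreasing, which proves the first claim. The same argument proves the second. □

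## 3. Properties of the potential and the proximity function

### 3.1. The potential

Put
$$
N=1000B^hk,\qquad \kappa=N^{-5},\qquad p=52\log N.
$$
Note that $n\le B^h$. For scalars $|g|<x$, let $q=x^2-g^2$ and $u=g/x$, and define
$$
\varphi(x,g)=-\tfrac12\log q+\frac\kappa q+\kappa x^2\cosh(pu).
$$
Its derivative with respect to $g^2$ is
$$
d(x,g)=\frac1{2q}+\frac\kappa{q^2}+\kappa p^2\,\frac{\sinh(pu)}{2pu}.
$$

**Lemma 3.1.** *The function $\varphi$ is convex. There is $M=O(p^4)$, $M\ge1$, such that the following hold whenever $0\le g\le x/4$, with $d=d(x,g)$ and $\varphi_x=\partial\varphi(x,g)/\partial x$.*

*(i) $2dx^2\ge1$, $\ |\varphi_x|\le Mdx$, and $dx^2\le M(1+\kappa/q+\kappa x^2+dg^2)$.*

*(ii) If $(x',g')$ is in the domain and at distance $r$ from $(x,g)$, then*
$$
\varphi(x',g')\ge\varphi(x,g)+\varphi_x(x'-x)+2dg(g'-g)+\frac dM\min\Big\{r^2,\frac{rx}M\Big\}.
$$

*(iii) If $|\xi|\le x/M$, $|\zeta|\le x^2/M$ and $g^2+\zeta\ge0$, then $(x+\xi,\sqrt{g^2+\zeta})$ is in the domain, and*
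$$
\varphi\big(x+\xi,\sqrt{g^2+\zeta}\big)\le\varphi(x,g)+\varphi_x\xi+d\zeta+Md\,(\xi^2+\zeta^2/x^2).
$$

**Proof.** The Hessian of $-\frac12\log q$ has eigenvalues $(x\pm g)^{-2}$. Since $1/q=\exp(-\log q)$, we have $\nabla^2(1/q)\succeq q^{-1}\nabla^2(-\log q)$. The second derivative of $x^2\cosh(pu)$ in the direction $(\xi,u\xi+\zeta)$ is
$$
2\xi^2\cosh pu+2p\xi\zeta\sinh pu+p^2\zeta^2\cosh pu\ \ge\ \tfrac13(\xi^2+p^2\zeta^2)\cosh pu.
$$
This proves convexity.

Put $D=x^{-2}+\kappa x^{-4}+\kappa\cosh pu$. On the region $|u|\le1/2$, the bounds above show that both eigenvalues of $\nabla^2\varphi$ are at least $D/6$. From $y/(1+y)\le\tanh y\le y$ for $y\ge0$, we get $D/4\le d\le p^2D$ on this region. Also $|\varphi_x|=O(pDx)$ there.

This gives the first two claims in (i). The third follows from the formula for $d$ if $pu\le1$, and from $x\le pg$ otherwise.

Now start from $|u|\le1/4$ and move $x$ and $g$ by at most $x/(8p)$ each. The point stays in the region, and $D$ changes by at most an absolute factor. So (ii) holds for $r\le x/M$, and convexity along rays extends it to larger $r$.

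For (iii), use the variables $x$ and $Y=g^2$. The last term of $\varphi$ is $\kappa x^2\chi(p^2Y/x^2)$, where $\chi(y)=\sum_jy^j/(2j)!$. For $y\ge0$ we have $0\le\chi',\chi''\le\chi$. Hence, on the region, the second derivative of $\varphi$ in the direction $(\xi,\zeta)$ is $O(p^4D)(\xi^2+\zeta^2/x^2)$. Along the segment in (iii), $x$ and $g$ each move by at most $x/\sqrt M\le x/(8p)$. Taylor's theorem completes the proof. □

A *state* consists of a vector $x$ with $Ax=b$, a matrix $K_J\succeq0$ for every node, and a matrix $C_J\succ0$ for every inner node. Both matrices have order $m_J$. At a leaf $i$ we put $g_i=\sqrt{K_i}$ and require $g_i<x_i$. At an inner node $J$ with children $I$ we require
$$
\sum_I\langle Q_I,K_I\rangle\ \ge\ \langle\mathcal S_J(Q),K_J+C_J\rangle\qquad\text{for all }Q\succ0. \tag{5}
$$
Condition (5) is a family of homogeneous linear inequalities. The algorithm preserves it and never has to test it.

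Informally, $C_J$ describes an ellipsoid of changes in the boundary rows that block $J$ must be able to absorb. The matrix $K_J$ is the corresponding demand inherited from the ancestors of $J$. The number $g_i$ is the margin that $x_i$ reserves for these demands.

For parameters $\eta\in[1,2]$ and $t\in[\kappa,1]$, give each inner node $J$ of depth $j$ the weight $\lambda_J=tB^{h-j}$. Define
$$
V_J(C)=-\sum_{I\in\mathcal T_J}\lambda_I\log\det C_I,\qquad
\Phi=\eta c^Tx+\sum_{i=1}^n\varphi(x_i,g_i)+V_R(C).
$$
The total weight satisfies
$$
W:=\sum_{J\in\mathcal T_R}\lambda_Jm_J\le tB^hk. \tag{6}
$$

A *$J$-variant* of a state is a state obtained by adding an element of $Z_J$ to $x$ and changing matrices in the subtree of $J$, with $K_J$ held fixed. Let $\operatorname{gap}_J$ be $\Phi$ minus its infimum over all $J$-variants. Every state is an $R$-variant, so $\operatorname{gap}_J\le\operatorname{gap}_R$.

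**Lemma 3.2.** *If $\operatorname{gap}_R\le B^h$, then $g\le x/4$ and*
$$
\sum_i\big(x_i+\kappa/q_i+\kappa x_i^2\cosh pu_i\big)\le N. \tag{7}
$$

**Proof.** Let $\Phi_0=\Phi-V_R$, a convex function of $(x,g)$. Comparison with the state $((x+e)/2,K/4,C/4)$ gives
$$
\Phi_0(x,g)\le\Phi_0(e,0)+2B^h+2W\log4\le9B^hk.
$$
Also $\eta c_ix_i-\frac12\log q_i\ge x_i/2-\log x_i\ge x_i/4-1$. This proves (7). It follows that $x_i^2\ge q_i\ge\kappa/N$, and then that $\cosh pu_i\le N^2/\kappa^2=N^{12}$. Hence $pu_i\le13\log N=p/4$. □

### 3.2. The finite barrier inequality

**Lemma 3.3.** *Let $\Lambda(d')$ be differentiable for $d'>0$ and convex in $1/d'$. Suppose that $V\in\mathbb R$ and $g\ge0$ satisfy $V+\sum_id_i'g_i^2\ge\Lambda(d')$ for all $d'>0$. If $\nabla\Lambda(d)=(g^+)^2$ with $g^+\ge0$, then*
$$
V+\sum_id_ig_i^2-\Lambda(d)\ \ge\ \sum_id_i(g_i-g_i^+)^2 .
$$

**Proof.** The tangent inequality in the variables $1/d'$ gives
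$$
V\ge\Lambda(d)+\sum_i\Big(d_i(g_i^+)^2-\frac{(d_ig_i^+)^2}{d_i'}-d_i'g_i^2\Big).
$$
The supremum of the $i$th term over $d_i'>0$ is $d_i(g_i^+)^2-2d_ig_i^+g_i$. □

If $g^+>0$, the right-hand side in the lemma equals $2\sum_id_i(g_i^+)^2\psi(g_i/g_i^+)$, with $\psi(t)=(t-1)^2/2$. No bound on the ratios $g_i/g_i^+$ is needed. Exponential convexity, that is, convexity in $\log d$, is not available to us: for $\pi z=z_1+z_2$, the function $\log S(d)=-\log(1/d_1+1/d_2)$ does not have it.

Fix an inner node $J$ and weights $d>0$. The *target* at $J$ is defined by $K_J^+=K_J$ and, going down the subtree,
$$
C_I^+=\lambda_IS_I(d)^{-1},\qquad K_{I'}^+=T_{I'}(K_I^++C_I^+)T_{I'}^T\quad\text{for the children }I'\text{ of }I.
$$
Put $g_i^+=\sqrt{K_i^+}$. By (3), for every node $I$ of the subtree and every $i\in I$,
$$
(g_i^+)^2=H_{I,i}K_I^+H_{I,i}^T+\sum_{I'\in\mathcal T_I:\ i\in I'}\lambda_{I'}H_{I',i}S_{I'}^{-1}H_{I',i}^T. \tag{8}
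$$
Finally, let
$$
\Lambda_J(d')=\langle S_J(d'),K_J\rangle+\sum_{I\in\mathcal T_J}\lambda_I\big(m_I+\log\det(S_I(d')/\lambda_I)\big).
$$

**Lemma 3.4.** *The target satisfies (5) on $\mathcal T_J$, and*
$$
V_J(C^+)+\sum_{i\in J}d_i(g_i^+)^2=\Lambda_J(d). \tag{9}
$$
*Every $J$-variant $(x',K',C')$ satisfies*
$$
V_J(C')+\sum_{i\in J}d_i(g_i')^2-\Lambda_J(d)\ \ge\ \sum_{i\in J}d_i(g_i'-g_i^+)^2. \tag{10}
$$

**Proof.** By (4), the target satisfies (5), with equality for $Q_I=S_I(d)$.

Take any $(K',C')$ that satisfies (5) on $\mathcal T_J$ and has $K'_J=K_J$. Summing (5) over $\mathcal T_J$ with $Q_I=S_I(d')$ gives
$$
\sum_{i\in J}d_i'(g_i')^2\ge\langle S_J(d'),K_J\rangle+\sum_{I\in\mathcal T_J}\langle S_I(d'),C_I'\rangle. \tag{11}
$$
Moreover, $\langle S,C\rangle-\lambda\log\det C\ge\lambda(m+\log\det(S/\lambda))$ for positive definite matrices of order $m$, with equality at $C=\lambda S^{-1}$. Therefore
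$$
V_J(C')+\sum_{i\in J}d_i'(g_i')^2\ge\Lambda_J(d')\qquad\text{for all }d'>0.
$$
For the target this is an equality at $d'=d$. That proves (9) and shows that $\nabla\Lambda_J(d)=(g^+)^2$. Now Lemmas 2.1 and 3.3 give (10). □

### 3.3. The search direction

Unless stated otherwise, we now take $d_i=d(x_i,g_i)$ and $\gamma_i=\eta c_i+\varphi_x(x_i,g_i)$. The direction at $J$ is
$$
\Delta x=\arg\min\Big\{\gamma^Tz+\sum_{i\in J}d_iz_i^2:\ z\in Z_J\Big\}.
$$
This is an ordinary diagonally scaled Newton system on the columns in $J$. Its solution satisfies
$$
\gamma^Tz=-2\sum_{i\in J}d_i\Delta x_iz_i\qquad(z\in Z_J). \tag{12}
$$
Put $\Delta g=g^+-g$, and define the proximity measures
$$
\Psi_J=V_J(C)+\sum_{i\in J}d_ig_i^2-\Lambda_J(d),\qquad \delta_J^2=\Psi_J+\sum_{i\in J}d_i\Delta x_i^2.
$$
Both are zero at a leaf. By (10),
$$
\sum_{i\in J}d_i\Delta g_i^2\le\Psi_J,\qquad \sum_{i\in J}d_i(\Delta x_i^2+\Delta g_i^2)\le\delta_J^2. \tag{13}
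$$

We call the computation of $\Delta x$, the target and $\delta_J$ an *iteration at $J$*. It takes one upward pass through the subtree, using (3) and carrying the linear term $\gamma$, and one downward pass. Each node needs a constant number of block matrix products, inverses and determinants. An iteration at depth $j$ therefore costs $O(F/B^j)$ operations.

## 4. The algorithm and its complexity

Put
$$
\tau=\frac1{100M^3},\qquad \theta=\frac\tau{\sqrt{Bk}},\qquad \ell_j=\max\{1,\,tB^{h-j-1}\}.
$$

**Algorithm 1.** Center$(J)$, for a node $J$ of depth $j$

1. If $J$ is a leaf, return.
2. Call Center$(I)$ for every child $I$ of $J$.
3. Perform an iteration at $J$. If $\delta_J\le\tau$, return.
4. Put $\rho=1+3\delta_J/\sqrt{\ell_j}$ and $a=1/(8M\rho^2)$. In the subtree of $J$, set
$$
x:=x+a\Delta x,\qquad K:=K+a(K^+-K),\qquad C:=C+a(C^+-C).
$$
5. Go to 2.

**Algorithm 2.** One phase

1. Set $x=e$, $\eta=1$ and $t=\kappa$. Let $(K,C)$ be the target at $R$ for the weights $d=e$. Call Center$(R)$.
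2. Raise $t$ to 1, then raise $\eta$ to 2, then lower $t$ to $\kappa$. Use factors $1\pm\theta$, shortening the last update of each stage. Call Center$(R)$ after every update.
3. Return $x$ and the $s\in2c+\operatorname{range}A^T$ that minimizes $\|xs-e\|$.

The number $\delta_I$ depends only on data in the subtree of $I$. So at step 3 of Algorithm 1, every child satisfies $\delta_I\le\tau$.

Lemmas 4.1–4.4 concern states with $\operatorname{gap}_R\le B^h$, to which Lemmas 3.1 and 3.2 apply. The proof of Theorem 4.6 shows that only such states occur.

### 4.1. Analysis of a step

The first lemma is the source of the speedup. Once the children are centered, a direction of length $\sqrt{\ell_j}$ has bounded relative size in every coordinate. For the logarithmic barrier this is guaranteed only for directions of constant length.

**Lemma 4.1.** *Let $J$ have depth $j$, and suppose that $\delta_I\le\tau$ for all its children. Then*
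$$
\|(\Delta x_i,\Delta g_i)\|\le\big(2\tau+3\delta_J/\sqrt{\ell_j}\big)x_i\qquad(i\in J).
$$

**Proof.** Let $I$ be the child that contains $i$. Put $y=H_{I,i}^T$ and $\nu=y^TS_I^{-1}y$. Since $d_i(y^Tu)^2\le u^TS_Iu$ for all $u$, we have $\nu\le1/d_i\le2x_i^2$. Let $\tilde g_i$ be the target value computed at $I$. By (13),
$$
|\tilde g_i-g_i|\le\tau/\sqrt{d_i}\le\sqrt2\,\tau x_i. \tag{14}
$$

We first claim that
$$
\sqrt\nu\le2x_i/\sqrt{\ell_j}. \tag{15}
$$
This is clear if $\ell_j=1$. Otherwise $I$ is an inner node and $\ell_j=\lambda_I$. Then (8), applied to the target at $I$, gives $\sqrt{\lambda_I\nu}\le\tilde g_i$. By (14), $\tilde g_i\le x_i$, so (15) holds.

Next, write the restriction of $\Delta x$ to $I$ as the orthogonal sum $z+H_Iu$ with $z\in Z_I$. Since $Z_I\subseteq Z_J$, (12) shows that $z$ is the direction at $I$. Thus $|z_i|\le\sqrt2\,\tau x_i$. Also $u^TS_Iu\le\delta_J^2$. Hence
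$$
|\Delta x_i|\le\sqrt2\,\tau x_i+\sqrt\nu\,\delta_J. \tag{16}
$$

It remains to prove the same bound for $\Delta g_i$. With sums over the children $I'$ of $J$, define
$$
G(Q)=\sum_{I'}\langle Q_{I'},K_{I'}\rangle-\lambda_J\log\det C_J-\Lambda(Q),
$$
where
$$
\Lambda(Q)=\langle\mathcal S_J(Q),K_J\rangle+\lambda_J\big(m_J+\log\det(\mathcal S_J(Q)/\lambda_J)\big).
$$
As in Lemma 3.4, condition (5) gives $G\ge0$. If the target replaces $(K,C)$, then $G$ remains nonnegative and vanishes at $S=(S_{I'})$. So the gradient of $\Lambda$ with respect to $Q_I$ at $S$ is $K_I^+$. The definitions also give
$$
G(S)=\Psi_J-\sum_{I'}\Psi_{I'}\le\delta_J^2.
$$

Suppose $y\ne0$, and vary only $Q_I$, along $Q_I=S_I+(w-1)yy^T/\nu$ for $w>0$. Its inverse is affine in $1/w$, so $\Lambda$ is convex in $1/w$ by Lemma 2.1. Lemma 3.3, in the single variable $w$ at $w=1$, yields
$$
\Big|\sqrt{y^TK_Iy}-\sqrt{y^TK_I^+y}\Big|\le\sqrt{\nu G(S)}\le\sqrt\nu\,\delta_J.
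$$
This bound is trivial if $y=0$.

By (8), $\tilde g_i^2$ and $(g_i^+)^2$ arise by adding the same nonnegative number to $y^TK_Iy$ and $y^TK_I^+y$. Hence $|g_i^+-\tilde g_i|\le\sqrt\nu\,\delta_J$. By (14), the bound (16) also holds for $|\Delta g_i|$. Now apply (15). □

**Lemma 4.2.** *Step 4 of Algorithm 1 produces a $J$-variant and decreases $\Phi$ by at least $\min\{\delta_J^2,\ell_j\}/(256M)$.*

**Proof.** The step preserves $Ax=b$, the semidefiniteness conditions and (5). Put $\zeta_i=(g_i^+)^2-g_i^2$. Lemma 4.1 gives $|\Delta x_i|,|\Delta g_i|\le\rho x_i$, and therefore $|\zeta_i|\le2\rho x_i|\Delta g_i|$. So Lemma 3.1(iii) applies to $(a\Delta x_i,a\zeta_i)$, and $g<x$ is preserved.

By convexity of $V_J$ and (13), the change in $\Phi$ is at most
$$
a\Big(\gamma^T\Delta x+\sum_{i\in J}d_i\zeta_i+V_J(C^+)-V_J(C)\Big)+4M\rho^2a^2\delta_J^2.
$$
By (9) and (12), the expression in parentheses equals $-2\sum_id_i\Delta x_i^2-\Psi_J\le-\delta_J^2$. The decrease is thus at least $\delta_J^2/(16M\rho^2)$. Finally, $\rho\le4\max\{1,\delta_J/\sqrt{\ell_j}\}$. □

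**Lemma 4.3.** *Let $\xi\in\mathbb R^J$ satisfy (12) in place of $\Delta x$, and suppose that $\|(\xi_i,\Delta g_i)\|\le x_i/(2M^2)$ for all $i\in J$. Then*
$$
\operatorname{gap}_J\le\Psi_J+M\sum_{i\in J}d_i(\xi_i^2+\Delta g_i^2).
$$
*In particular, $\operatorname{gap}_J\le2M\delta_J^2$ if the hypothesis holds for $\xi=\Delta x$. Of the standing assumption, this lemma needs only $g\le x/4$.*

**Proof.** Consider a $J$-variant, and let $r_i=\|(x_i'-x_i,g_i'-g_i)\|$. By (10),
$$
V_J(C')-V_J(C)\ge-\Psi_J-2\sum_{i\in J}d_ig_i^+(g_i'-g_i).
$$
Adding Lemma 3.1(ii) and using the hypothesis on $\xi$, we obtain
$$
\Phi'-\Phi\ge-\Psi_J+\sum_{i\in J}d_i\Big(\frac1M\min\Big\{r_i^2,\frac{r_ix_i}M\Big\}-2r_i\|(\xi_i,\Delta g_i)\|\Big).
$$
The $i$th parenthesis is nonnegative if $r_i\ge x_i/M$. Otherwise it is at least $-M(\xi_i^2+\Delta g_i^2)$. □

### 4.2. Updating the parameters

**Lemma 4.4.** *If $\delta_R\le\tau$, then after one parameter update in Algorithm 2 we have $\operatorname{gap}_R\le\ell_0$, with $\ell_0$ evaluated at the new parameters.*

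**Proof.** Let the update factor be $1+\vartheta$, where $|\vartheta|\le\theta$. The state and $d$ do not change. Before the update, (13) gives $\|(\Delta x_i,\Delta g_i)\|\le\sqrt2\,\tau x_i$. Put $U=\sum_id_ig_i^2$. Equality in (11) for the target gives $\sum_id_i(g_i^+)^2=W$. Hence $|\sqrt U-\sqrt W|\le\tau$.

*Update of $\eta$.* Here $t=1$ and $\ell_0=B^{h-1}$. The new gradient is $(1+\vartheta)\gamma-\vartheta\varphi_x$, so (12) holds with
$$
\xi_i=(1+\vartheta)\Delta x_i+\frac{\vartheta\,\varphi_x(x_i,g_i)}{2d_i},\qquad |\xi_i|\le2|\Delta x_i|+\tfrac12\theta Mx_i.
$$
Lemma 3.1(i) and (7) give $\sum_id_ix_i^2\le M(n+N+U)\le4MN$. Lemma 4.3 applies, and
$$
\operatorname{gap}_R\le10M\tau^2+2M^4\theta^2N\le B^{h-1}.
$$

*Update of $t$.* The direction $\Delta x$ is unchanged, and $g^+$ is multiplied by $\sqrt{1+\vartheta}$. Each $\Delta g_i$ thus changes by at most $\theta x_i$, so Lemma 4.3 applies again. We have
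$$
\Psi_R=U-W-\sum_{J\in\mathcal T_R}\lambda_J\log\det(S_JC_J/\lambda_J).
$$
Its new value is therefore
$$
(1+\vartheta)\Psi_R-\vartheta(U-W)+W\big((1+\vartheta)\log(1+\vartheta)-\vartheta\big)\le4\tau^2+2\theta^2W.
$$
By (6), this is at most $8\tau^2\ell_0$. Hence $\operatorname{gap}_R\le18M\tau^2\ell_0\le\ell_0$. □

**Lemma 4.5.** *The initial state of Algorithm 2 has $\operatorname{gap}_R\le1$. If the final state has $\operatorname{gap}_R\le B^h$ and $\delta_R\le\tau$, then the output satisfies (1).*

**Proof.** Initially $\|g\|^2=W\le N^{-4}$. By (9) and (10) with $d=e$, every state satisfies $V_R(C')\ge V_R(C)-2\sum_ig_ix_i'$. Also $\varphi(x',g')\ge-\log x'$. Minimizing over each $x_i'>0$ gives
$$
\operatorname{gap}_R\le\sum_i\big(c_i-1-\log(c_i-2g_i)+\varphi(1,g_i)\big)\le\|c-e\|^2+6nN^{-2}\le1.
$$

At the end, $\eta=2$ and $t=\kappa$. By (13) and Lemma 4.3, $\operatorname{gap}_R\le2M\tau^2\le10^{-3}$. Let $x^*$ minimize $f(x)=2c^Tx-\sum_i\log x_i$ subject to $Ax=b$. Then $s^*=1/x^*$ lies in $2c+\operatorname{range}A^T$. From $(x^*-e)^T(s^*-2c)=0$ we get $2c^Tx^*+e^Ts^*\le4n$. Hence $1/N\le x_i^*\le N$.

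By (7), $g_i\le N$, so $(x^*,N^{-8}K,N^{-8}C)$ is a state. Its potential is at most
$$
f(x^*)+5nN^{-3}+V_R(C)+8W\log N.
$$
Since $\Phi\ge f(x)+V_R(C)$, it follows that $f(x)-f(x^*)\le10^{-2}$.

With $w=xs^*$, this difference equals $\sum_i(w_i-1-\log w_i)$. Thus every $w_i\le3/2$, and each term is at least $(w_i-1)^2/3$. So $\|xs^*-e\|\le1/5$, and the returned $s$ is at least as good as $s^*$. □

### 4.3. Complexity bound

**Theorem 4.6.** *Let a decomposition tree of $A$ and a $\mu^0$-centered pair be given. Let $k$ and $F$ be as in (2), and let $N=1000B^hk$. One phase uses $(\log N)^{O(1)}\sqrt{Bk}$ iterations at the root. Its total cost, including all work on subproblems, is*
$$
(\log N)^{O(h)}\,\sqrt{Bk}\;F
$$
*real arithmetic operations. For $0<\varepsilon\le n\mu^0$, a strictly feasible pair with $x^Ts\le\varepsilon$ is obtained after $\lceil\log_2(2n\mu^0/\varepsilon)\rceil$ phases.*

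**Proof.** Consider a call of Center$(R)$ that starts with $\operatorname{gap}_R\le\ell_0\le B^h$. By Lemma 4.2, this bound persists throughout the call. Call a step at depth $j$ *long* if $\delta_J>\tau\sqrt{\ell_j}$, and *short* otherwise.

A long step decreases $\Phi$ by at least $\tau^2\ell_j/(256M)$. Since $\ell_0\le B^j\ell_j$, the nodes of depth $j$ together make at most $256M\tau^{-2}B^j$ long steps.

Before a short step, Lemmas 4.1 and 4.3 give $\operatorname{gap}_J\le2M\delta_J^2\le2M\tau^2\ell_j$. By Lemma 4.2, the step multiplies $\operatorname{gap}_J$ by at most $1-1/(512M^2)$. The same lemma shows that $\operatorname{gap}_J\ge\tau^2/(256M)$ before any step at $J$. During one call of Center$(J)$, the set of $J$-variants is fixed and $\Phi$ never increases. So this call makes $O(M^2\log(M\ell_j))$ short steps at $J$. By induction from the leaves, all calls terminate.

Let $n_j$ be the number of iterations at depth $j$ within this call of Center$(R)$. For $j\ge1$, there are at most $Bn_{j-1}$ calls at depth $j$. Thus, for some $P=(\log N)^{O(1)}$,
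$$
n_0\le2P,\qquad n_j\le P\,(Bn_{j-1}+B^j).
$$
Hence $n_j\le(2P)^{j+1}B^j$. An iteration at depth $j$ costs $O(F/B^j)$, so the call costs $(\log N)^{O(h)}F$.

By Lemmas 4.4 and 4.5, every call of Center$(R)$ in Algorithm 2 does start with $\operatorname{gap}_R\le\ell_0$, and the output satisfies (1). There are $O(\theta^{-1}\log N)$ such calls. The final $s$ is found from one more Newton system at the root. □

### 4.4. Separable and planar problems

For a set $J$ of columns, consider the bipartite incidence graph of $J$ and the rows that meet it. We call $A$ *$(\beta,\alpha)$-separable* if the following holds for every $J$ and all nonnegative vertex weights. One can delete at most $\beta|J|^\alpha$ rows so that every remaining component that contains a row has at most $2/3$ of the total weight. Taking $|J|=1$ shows that each column then has at most $\beta$ nonzeros.

The *row graph* of $A$ joins two rows if they share a column. If it is planar, then $A$ is $(O(1),1/2)$-separable, and the separators can be found in linear time. To see this, add the weight of each column to each of its at most four rows, and apply the planar separator theorem [14] a constant number of times.

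The same holds for multicommodity flow on a planar graph with a fixed number of commodities. Its columns have at most three nonzeros. Its row graph is a subgraph of a planar graph in which every vertex has been replaced by a clique of constant size.

**Corollary 4.7.** *Let $A$ be $(\beta,\alpha)$-separable, with $0\le\alpha\le1$ and $1\le\beta\le n$, and let a centered pair be given. Apart from finding the separators once, each phase takes*
$$
n^{o(1)}\sqrt{\beta n^\alpha}\;\beta^\omega n^{\max\{1,\alpha\omega\}}
$$
*real arithmetic operations.*

**Proof.** We build a recursive division in the manner of [9]. Let $r=2^{\lceil\sqrt{\log_2n}\rceil}$, $h=\lceil\log_rn\rceil$ and $r_j=r^{h-j}$.

Suppose that a node $J$ of depth $j$ has at most $r_j$ columns and at most $k_j$ boundary rows, where $k_0=0$. Repeatedly split every component that has more than $r_j/r$ columns. Then do the same for components with more than $k_j/r$ boundary rows. There are $O(\log r)$ rounds, each with at most $r$ splits. Hence $O(r^2\beta r_j^\alpha)$ rows are deleted.

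Pack the components into children one after another, opening a new child whenever one of the two limits would be exceeded. Measured in units of these limits, the total load is at most $2r$, and two consecutive children have load greater than 1. So there are at most $B=4r$ children.

A boundary row of a child is either a deleted row or a boundary row of $J$ in one of its components. We may thus take $k_{j+1}=k_j/r+O(r^2\beta r_j^\alpha)$, which gives $k_j=O(hr^3\beta r_j^\alpha)$.

The numbers $r$, $4^h$ and $(\log N)^{O(h)}$ are all $n^{o(1)}$, and $r^h\le rn$. Hence $k\le\beta n^{\alpha+o(1)}$ and $F\le\beta^\omega n^{\max\{1,\alpha\omega\}+o(1)}$. Now apply Theorem 4.6. □

**Corollary 4.8.** *Let $\min\{c^Tx: Ax=b,\ 0\le x\le u\}$ be feasible, with $u>0$ and optimal value $z^*$. Suppose that the row graph of $A$ is planar, or that $A$ describes planar multicommodity flow with a fixed number of commodities. For $0<\varepsilon\le1$, a point $0\le x\le u$ with*
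$$
c^Tx\le z^*+\varepsilon\|cu\|_1,\qquad \|Ax-b\|_1\le\varepsilon\|b-Au/2\|_\infty
$$
*can be found deterministically in $n^{1/4+\omega/2+o(1)}\log(2/\varepsilon)$ real arithmetic operations. For $\omega=2.372$ this is $O(n^{1.44}\log(2/\varepsilon))$.*

**Proof.** Delete zero rows and scale so that $u=2e$. Put $\bar c=\varepsilon c/(10\|cu\|_1)$, or $\bar c=0$ if $c=0$. Consider
$$
\min\{\bar c^Tx+e^T\xi:\ Ax+\operatorname{diag}(b-Ae)\xi=b,\ \ x+x'=2e,\ \ x,x',\xi\ge0\}.
$$
The point $(e,e,e)$ with the dual slack $(e+\bar c,e,e)$ is 1-centered.

The tree of Corollary 4.7 for $A$ is built in $n^{1+o(1)}$ operations. Extend it by one level. Below column $i$, place $x_i$, $x_i'$ and the variables $\xi$ of the rows whose first nonzero is in column $i$. The old inner nodes gain no boundary rows, and the nodes on the last two levels have $O(1)$ of them. So the bound of Corollary 4.7 still holds, with $\alpha=1/2$ and constant $\beta$.

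After $O(\log(2n/\varepsilon))$ phases the duality gap is at most $\varepsilon^2/10$. If $x^*$ is optimal for the original problem, then
$$
\bar c^Tx+e^T\xi\le\bar c^Tx^*+\varepsilon^2/10.
$$
This gives the bound on $c^Tx$. Since $|\bar c^T(x-x^*)|\le\varepsilon/10$, it also gives $e^T\xi\le\varepsilon$, which is the bound on the residual. □

## 5. Conclusions and remarks

For LO problems with balanced separators, the factor $\sqrt n$ in the classical complexity bound can be replaced by the square root of the separator size, up to $n^{o(1)}$. The finite barrier enters as the distance between the margins that the variables reserve and the margins that the separators require.

The result has limits. A matrix with $m$ rows is trivially $(m,0)$-separable, so for dense problems we recover the square-root dependence on $m$ of [12] and nothing better. For general problems of small treewidth, the running times in [10] remain smaller than ours. Our planar exponent is below $3/2$ only when $\omega<5/2$. The steps are damped, the constants are large, and we have not studied rounding errors.

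Algorithm 1 recomputes all Schur complements in every iteration. It remains open whether updating them lazily, as in [7], can reduce the cost of a phase to that of a single nested dissection factorization.
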